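# CORRESPONDENCE ANALYSIS WITH POWERS OF DISTANCES, AND SOBOLEV CONSTANTS OF GRAPHS: THE FULLY POLYNOMIAL CASES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A non-negative table $W=\{w_{ij}\}$ can be displayed by placing its rows at points $x_i$ and its columns at points $y_j$ of $\mathbb R^p$, so as to minimize
$$\sum_i\sum_j w_{ij}\,|x_i-y_j|^\beta ,$$
with $X$ centered and $X'X=I$. For $\beta=2$ this is Correspondence Analysis (CA), which is an eigenvalue problem [Gifi, 1990]. For $\beta=1$ it is Weber Correspondence Analysis, or WCA [Heiser, 1987; Michailidis and de Leeuw, 2005].

De Leeuw and Michailidis [2003] show that one-dimensional WCA has a two-point solution, and find it by trying all splits of the rows. They note that even this exponential method is lost when $p>1$. For $1<\beta<2$ it is lost already when $p=1$. The problem is not convex, and local iterations give no guarantee about the global minimum.

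We show that for every fixed dimension $p$ and every fixed rational $1<\beta<2$, the global minimum can be found to relative error $\varepsilon$ in time polynomial in the size of $W$ and in $1/\varepsilon$. Such an algorithm is a *fully polynomial approximation scheme*, or FPTAS. Nothing is assumed about the data. For WCA in fixed dimension we obtain a PTAS, that is, polynomial time for each fixed $\varepsilon$, and we show that there is no FPTAS unless P = NP.

The same proofs apply to the best constant $K$ in the Sobolev–Poincaré inequality
$$\|f-\bar f\|_q\le K\,\|\nabla f\|_\beta$$
on a finite graph with arbitrary edge weights and vertex masses. For fixed rational exponents $1\le\beta<q<\infty$ they give a complete classification.

| Exponents | PTAS | FPTAS |
|---|---|---|
| $1<\beta\le2\le q$ | yes | yes (Theorem 11) |
| $\beta=1$, or $\beta>2$, or $q<2$ | yes (Corollary 7) | no, unless P = NP (Theorems 12 and 14) |

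The first row is the main result. It contains the classical case $\beta=2<q$, in which $K$ is the $2\to q$ norm of the inverse square root of a Laplacian. For general matrices the $2\to4$ norm is NP-hard to compute to inverse polynomial accuracy [Barak et al., 2012]. Laplacians behave differently because the near-optimal solutions form polynomially many clusters, each of bounded dimension at every scale. Theorem 10 makes this precise.

Mercer and van Gennip [2026] describe the computation of optimal discrete Sobolev constants as very difficult, and approach it for geometric graphs through a continuum limit. The closest algorithmic work concerns cuts. Patel [2010] minimizes cut ratios with concave denominators on graphs of bounded genus. The endpoint $\beta=q=1$ is the sparsest cut problem. It has an $O(\sqrt{\log n})$-approximation [Arora et al., 2009] and approximation schemes under spectral or expansion assumptions [Guruswami and Sinop, 2011; Arora et al., 2013], while a recent preprint reports that every constant factor is NP-hard [OpenAI, 2026]. For $\beta<q$ we know of no earlier approximation scheme on general graphs when $\beta>1$ or $p>1$. Borrowed techniques are credited where they are used.

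## 2. Problem Formulation

Take a finite graph on $V$ with rational edge weights $w_e>0$ and rational masses $\mu_v\ge0$. The masses sum to one, and at least $p+1$ of them are positive. Let $L\ge2$ be the length of the input. For a $V\times p$ matrix $X$ with rows $x_v$, and an edge $e=uv$, write $\nabla_eX=x_u-x_v$ and
$$\sigma(X)=\sum_e w_e|\nabla_eX|^\beta,\qquad \|X\|=\Big(\sum_v\mu_v|x_v|^q\Big)^{1/q}.$$
A function on $V$ is a matrix with one column. We call $X$ *centered* if $\sum\mu_vx_v=0$.

Fix rationals $1\le\beta<q<\infty$ and an integer $p\geq1$. **Throughout, either $q=2$ or $p=1$.** A centered $X$ is *feasible* if $\|X\alpha\|=|\alpha|$ for all $\alpha\in\mathbb R^p$. Problem $\mathcal P$ is to minimize $\sigma$ over feasible matrices. We write $\sigma_\star$ for the minimum and $X_\star$ for a fixed minimizer.

For $p=1$ the Sobolev constant is $\sigma_\star^{-1/\beta}$. For $q=2$, with equal masses on the rows of $W$ and zero masses on its columns, $\mathcal P$ is the drawing problem up to scale.

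The letters $C,c$ denote positive constants that depend only on $\beta,q,p$. Degrees of polynomials may depend on these parameters as well. Define $d$ by
$$1/d=1/\beta-1/q .$$

*Normalization.* For centered $Y$ put $\hat Y=Y/\|Y\|$ if $p=1$, and $\hat Y=Y(\sum\mu_vy_vy_v')^{-1/2}$ if $q=2$. If $\|Y\alpha\|\ge\gamma|\alpha|$ for all $\alpha$, with $\gamma>0$, then $\hat Y$ is feasible and
$$\sigma_\star\le\sigma(\hat Y)\le\gamma^{-\beta}\sigma(Y).\tag{1}$$
If $Y$ is within $\delta\le1/2$ of a feasible $X$, then $\hat Y$ is within $C\delta$ of $X$.

*Connectedness.* If $p+1$ components have positive mass, a matrix that is constant on components has loss zero. Otherwise each feasible $X$ has a combination $X\alpha$, with $|\alpha|=1$, whose weighted sum vanishes on every component. It varies by at least one within some component, so $\sigma_\star\ge|V|^{-\beta}\min w_e$.

Rows of positive mass are bounded by $2^{CL}$. The other rows can be projected onto their convex hull without increasing the loss. Hence a minimizer exists, and joining the components by edges of weight $\varepsilon2^{-CL}$ changes $\sigma_\star$ by a factor of at most $1+\varepsilon$. In Sections 3–6 the graph is therefore taken to be connected.

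*Precision.* The output is a rational centered $Y$, which represents $\hat Y$. We describe the algorithms with exact powers and normalizations. All estimates tolerate a change of constants, so it suffices to carry a number of bits polynomial in $L+\log(1/\varepsilon)$. Convex programs are solved to the stated tolerance by the ellipsoid method [Grötschel et al., 1988].

We make no geometric assumption on the graph. The definition of $\sigma_\star$ supplies the inequality that we need.

**Lemma 1.** *Put $\eta=\sigma_\star/(2^{\beta-1}(p+1))$. In a family of functions with disjoint supports, all but at most $p$ satisfy $\sigma(g)\ge\eta\|g\|^\beta$.*

*Proof.* Suppose $g_0,\dots,g_p$ violate the inequality. Scale them to norm one and make them the columns of $G$. Their centered combinations form a space of dimension at least $p$, so some $X=GB$ is feasible.

The matrix $B$ has orthonormal columns if $q=2$, and is a unit vector of $\ell_q$ if $p=1$. Its rows thus have length at most one. It follows that $|\nabla_eX|\le\sum_i|\nabla_eg_i|$, and at most two terms are non-zero. Therefore $\sigma(X)\le2^{\beta-1}\sum\sigma(g_i)<\sigma_\star$, a contradiction. □

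## 3. Coarse Partitions

We construct a short list of partitions into heavy cells, such that each function of small loss is nearly constant on the cells of one of them. Balls $B(v,r)$ are open. The first lemma is the selection of a good radius, an idea found in Gromov [1983].

**Lemma 2.** *Let $m$ be a measure on a finite pseudometric space, let $m_v>0$, and let $r,D>0$. There is $R=4^{-i}r$, with $i\ge0$ an integer, such that*
$$m(B(v,R/4))\ge4^{-D}m(B(v,R)),\qquad m(B(v,R))\le(R/r)^D\,m(B(v,r)).$$

*Proof.* Take the least $i$ for which the first inequality holds. It exists because all these balls have measure at least $m_v$. The failures at smaller indices give the second inequality. □

For $0<t\le1$, call a map $\pi:V\to V$ *$t$-coarse* if each of its non-empty fibers, or *cells*, has mass at least $t$.

**Lemma 3.** *Given $t$ and edge lengths $\ell_e>0$ with shortest path metric $\rho$, we can find in polynomial time a $t$-coarse $\pi$ and a set $Z$ with $\mu(Z)\le2pt$, such that*
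$$\sum_{v\notin Z}\mu_v\,\rho(v,\pi v)^\beta\le\kappa\sum_ew_e\ell_e^\beta,\qquad \kappa=C\,t^{\beta/d}/\sigma_\star .$$

*Proof.* Let $r_v$ be the least radius at which the closed ball around $v$ has mass at least $t$. Then $|r_u-r_v|\le\rho(u,v)$.

We select centers in the manner of Mettu and Plaxton [2003]. Scan the vertices by increasing $r_v$, and make $v$ a center if all earlier centers are at distance more than $2r_v$. Let $\pi$ send each vertex to a nearest center, so that $\rho(v,\pi v)\le2r_v$. Two centers $u,v$ are more than $2\max(r_u,r_v)$ apart. The cell of a center $v$ thus contains its closed ball of radius $r_v$, and $\pi$ is $t$-coarse.

We claim that some $Z_0$ of mass at most $pt$ satisfies
$$\sum_{u\notin Z_0}\mu_ur_u^\beta\le C\,t^{\beta/d}\sigma_\star^{-1}\sum_ew_e\ell_e^\beta.\tag{2}$$
Let $U=\{v:\mu_v>0,\ r_v>0\}$. For $v\in U$, Lemma 2 with $r=r_v$ and $D=d$ gives a radius $R_v\le r_v$ with
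$$M_v:=\mu(B(v,R_v))\le(R_v/r_v)^d\,t .$$
Scan $U$ by decreasing $R_v$, and keep $v$ if $B(v,R_v/2)$ is disjoint from the corresponding balls already kept. Every $u\in U$ lies in $B(v,R_v)$ for some kept $v$, and then $r_u\le2r_v$.

For kept $v$ put $g_v=(R_v/2-\rho(v,\cdot))_+$. These functions are 1-Lipschitz and have disjoint supports, so $\sum\sigma(g_v)\le2\sum w_e\ell_e^\beta$. Since $g_v\ge R_v/4$ on $B(v,R_v/4)$, and $\beta/q=1-\beta/d$,
$$\|g_v\|^\beta\ge c\,R_v^\beta M_v^{1-\beta/d}\ge c\,t^{-\beta/d}M_v\,r_v^\beta .$$
Let $Z_0$ be the union of the balls $B(v,R_v)$ for the at most $p$ exceptions in Lemma 1. Summing over the other kept vertices proves (2).

To construct $Z$, take vertices with $r_v>0$ by decreasing $r_v$, until their mass reaches $pt$ or none is left. Each has mass less than $t$, so $\mu(Z)\le2pt$. This choice removes at least as much of $\sum\mu_vr_v^\beta$ as $Z_0$ does. □

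We now pass from one metric to all functions. This is the duality between metrics and flows [Leighton and Rao, 1999], carried out with the multiplicative updates of Garg and Könemann [2007]. Räcke [2008] builds lists of decompositions in a similar way.

**Lemma 4.** *Given $t$, we can compute in polynomial time a list of $t$-coarse maps with the following property. For every $H>0$ and $g:V\to[0,H]$, some $\pi$ in the list satisfies*
$$\sum_v\mu_v|g(v)-g(\pi v)|^\beta\le2ptH^\beta+3\kappa\,\sigma(g).$$

*Proof.* Start with $y_e=1$. In each round apply Lemma 3 to $\ell_e=(y_e/w_e)^{1/\beta}$, and add $\pi$ to the list. Choose a shortest path $P_v$ from each $v\notin Z$ to $\pi v$, and define
$$\lambda_e=\frac1{w_e}\sum_{v\notin Z:\ e\in P_v}\mu_v\Big(\frac{\rho(v,\pi v)}{\ell_e}\Big)^{\beta-1}.$$
Lemma 3 says that $\sum\lambda_ey_e\le\kappa\sum y_e$. Hölder's inequality along the paths gives
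$$\sum_{v\notin Z}\mu_v|g(v)-g(\pi v)|^\beta\le\sum_e\lambda_ew_e|\nabla_eg|^\beta.\tag{3}$$
If all $\lambda_e$ vanish, this $\pi$ suffices. Otherwise put $s=1/\max\lambda_e$ and multiply each $y_e$ by $1+s\lambda_e$.

Let $M$ be the number of edges plus one, and stop when some $y_e\ge M^2$. Each round doubles some $y_e$, so there are $O(M\log M)$ rounds. Let $T$ be the sum of the step sizes $s$. At the end
$$M^2\le\sum_e y_e\le Me^{\kappa T},$$
and hence $y_e\le e^{2\kappa T}$ for every edge. Since $1+x\ge2^x$ on $[0,1]$, the sum of $s\lambda_e$ over the rounds is at most $\log_2y_e\le3\kappa T$.

Average (3) over the rounds with weights $s/T$. In some round its left side is at most $3\kappa\sigma(g)$. The set $Z$ contributes at most $2ptH^\beta$. □

Neither construction uses the value of $\sigma_\star$.

## 4. A Polynomial Net

Let $\mathcal B$ be the set of functions with $\|f\|\le1$ and $\sigma(f)\le\sigma_\star$. It contains the columns of $X_\star$. We approximate all of $\mathcal B$ by combining Lemma 4 with dyadic truncation, a standard device for Sobolev inequalities [Bakry et al., 1995].

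**Theorem 5.** *For each fixed $\zeta>0$ we can compute in polynomial time a set $\mathcal N_\zeta$ of functions such that every $f\in\mathcal B$ is within distance $\zeta$ of one of them.*

*Proof.* The positive and negative parts of $f$ lie in $\mathcal B$, so it is enough to treat $f\ge0$.

For $H=2^j$, $j\in\mathbb Z$, let $\varphi_H$ be the hat function that vanishes outside $(H/2,2H)$ and has its peak $\varphi_H(H)=H$. For $x\geq0$ we have $\sum_H\varphi_H(x)=x$, and $\sum_H|\varphi_H'|=3$ almost everywhere. The pieces $g_H=\varphi_H\circ f$ therefore satisfy
$$\sum g_H=f,\qquad\sum\|g_H\|^q\le1,\qquad\sum\sigma(g_H)\le3^\beta\sigma_\star .$$
Pieces whose indices $j$ have the same parity have disjoint supports. By Lemma 1,
$$\sum\|g_H\|^\beta\le2p+3^\beta\sigma_\star/\eta\le C.$$

Fix a small $\xi>0$ and discard the pieces of norm less than $\xi$. At most two pieces are non-zero at any vertex, so the $q$-th power of the norm of the discarded sum is at most $C\xi^{q-\beta}$. At most $\xi^{-q}$ pieces remain.

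Let $g=g_H$ be one of them. Its support has positive mass, which is at most $(2/H)^q$. Also $H\ge\|g\|\ge\xi$. This leaves $O(L+\log(1/\xi))$ possible values of $H$. Fix $\delta\le\xi^q$, and let $t\le1$ be the power of two with $\delta/2<tH^q\le\delta$. Multiplying the estimate of Lemma 4 by $H^{q-\beta}$, we find a listed $\pi$ with
$$\|g-g\circ\pi\|^q\le2p\delta+C\delta^{\beta/d}.$$

Round $g\circ\pi$ down to multiples of $\delta H$, and call the result $\tilde g$. Pointwise,
$$|g-\tilde g|\le|g-g\circ\pi|+\delta H\,\mathbf 1_{\{g>0\}}.$$
The last term has norm at most $2\delta$. If $\delta$ is small in terms of $\xi$, then $\|g-\tilde g\|\le\xi^{q+1}$, and in particular $\|\tilde g\|\le2$. Each cell on which $\tilde g\ne0$ contributes at least $t(\delta H)^q\ge\delta^{q+1}/2$ to $\|\tilde g\|^q$. There are thus at most $(2/\delta)^{q+1}$ such cells.

All possible $\tilde g$ can now be enumerated in polynomial time, by choosing $H$, $\pi$, these cells, and the values on them. List all sums of at most $\xi^{-q}$ such functions. One is within $\xi+C\xi^{1-\beta/q}$ of $f$, and this tends to zero with $\xi$. □

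A matrix close to $X_\star$ may still have a large loss. One convex program repairs this.

**Lemma 6.** *There is a polynomial-time procedure that takes a matrix $Z$ and a number $0<\delta\le c$, and returns a feasible matrix or nothing. If $\|Z-X_\star\|\le\delta$, it returns an $X$ with*
$$\|X-X_\star\|\le C\delta,\qquad\sigma(X)\le(1+C\delta)\sigma_\star .$$
*When $q\ge2$, the last bound improves to $(1+C\delta^2)\sigma_\star$.*

*Proof.* Center $Z$, which at most doubles its distance to $X_\star$. Return nothing unless $\|Z\alpha\|\ge|\alpha|/2$ for all $\alpha$. Otherwise replace $Z$ by $\hat Z$. Define the $p\times p$ matrix
$$J(Y)=\sum_v\mu_v|z_v|^{q-2}z_vy_v',$$
omitting terms with $z_v=0$. It is linear in $Y$, and $J(Z)=I$.

Minimize $\sigma(Y)$, within a factor $1+\delta^2$, over centered $Y$ with $J(Y)=I$ and $\|Y-Z\|\le C_0\delta$. Here $C_0$ is a sufficiently large constant. Return $\hat Y$. By Hölder's inequality, $|\alpha|^2=\alpha'J(Y)\alpha\le|\alpha|\,\|Y\alpha\|$. Hence (1) shows that $\hat Y$ is feasible and $\sigma(\hat Y)\le\sigma(Y)$.

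Suppose the input was within $\delta$ of $X_\star$. Then $\|Z-X_\star\|\le C\delta$ after normalization, which gives the bound on the distance. The matrix $T=J(X_\star)$ is within $C\delta$ of $I$. So $X_\star T^{-1}$ satisfies the constraints, and its loss is at most $\|T^{-1}\|_{\rm op}^\beta\sigma_\star\le(1+C\delta)\sigma_\star$.

Now let $q\ge2$ and $|\alpha|=1$. Both $Z\alpha$ and $X_\star\alpha$ have norm one. Taylor's formula for $\|\cdot\|^q$ at $Z\alpha$ gives $0\le q(\alpha'T\alpha-1)+C\delta^2$. Therefore $\|T^{-1}\|_{\rm op}\le1+C\delta^2$. □

**Corollary 7.** *For fixed rational $1\le\beta<q<\infty$ and fixed $p$, with $q=2$ or $p=1$, problem $\mathcal P$ has a deterministic PTAS.*

*Proof.* Let $\delta$ be a small constant times $\varepsilon$. Apply Lemma 6 to all matrices with columns in $\mathcal N_{\delta/p}$, and keep the best result. □

## 5. Counting Near-Optimal Solutions

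In Corollary 7 the degree of the polynomial grows as $\varepsilon$ decreases. To prevent this we show that there are few essentially different near-optimal solutions. In this section and the next,
$$1<\beta\le2\le q,\qquad\beta<q .$$
For the analysis we scale the weights so that $\sigma_\star=1$. For $0<r\le1$ put
$$\mathcal M(r)=\{X\text{ feasible}:\ \sigma(X)\le1+r^2\}.$$

Call numbers $a_e>0$ and $b_v\ge0$ a *moderate pair* if $(\sum w_ea_e^\beta)^{1/\beta}\le5$ and $\|b\|\le2\sqrt p$. The pair *dominates* $X$ if $|\nabla_eX|\le a_e$ and $|x_v|\le b_v$ everywhere. Any $X,Y\in\mathcal M(r)$ are dominated by a common moderate pair: take $b_v=|x_v|+|y_v|$, and take $a_e$ slightly above $|\nabla_eX|+|\nabla_eY|$.

A pair defines two quadratic forms,
$$Q(H)=\sum_ew_ea_e^{\beta-2}|\nabla_eH|^2,\qquad\|H\|_\nu^2=\sum_v\nu_v|h_v|^2,\qquad\nu_v=\mu_vb_v^{q-2},$$
where $\nu=\mu$ if $q=2$. Hölder's inequality gives
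$$\sigma(H)^{2/\beta}\le Q(H)\Big(\sum w_ea_e^\beta\Big)^{2/\beta-1},\qquad\|H\|_\nu^2\le\|H\|^2\Big(\sum\mu_vb_v^q\Big)^{1-2/q}.\tag{4}$$
The first sum may be restricted to edges that meet the support of $H$, and the second to the support.

**Lemma 8.** *Suppose a moderate pair dominates $X,Y\in\mathcal M(r)$, and let $H=X-Y$. Then*
$$Q(H)+\sigma(H)^{2/\beta}+\|H\|^2\le C_1\big(r^2+\|H\|_\nu^2\big)\tag{5}$$
*for a constant $C_1\ge2$. Consequently, for all $X,Y\in\mathcal M(r)$,*
$$\sigma(X-Y)^{1/\beta}\le C\,(r+\|X-Y\|).\tag{6}$$

*Proof.* Let $Z=(X+Y)/2$. On a Euclidean ball of radius $a$ about the origin, $|x|^\beta$ is strongly convex with modulus $\beta(\beta-1)a^{\beta-2}$. Applying this on each edge,
$$\sigma(X)+\sigma(Y)-2\sigma(Z)\ge\tfrac14\beta(\beta-1)\,Q(H).$$
On $[-b,b]$ the second derivative of $|x|^q$ is at most $q(q-1)b^{q-2}$. Applying this at each vertex gives $\|Z\alpha\|^q\ge1-C\|H\|_\nu^2$ for $|\alpha|=1$. By (1), and because $\beta<q$, we get $\sigma(Z)\ge1-C\|H\|_\nu^2$. Since $\sigma(X)+\sigma(Y)\le2+2r^2$, the bound on $Q(H)$ follows.

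The first part of (4) now bounds $\sigma(H)^{2/\beta}$. If $q=2$, then $\|H\|=\|H\|_\nu$. If $p=1$, then $\|H\|^\beta\le\sigma(H)$, because $H$ is centered and $\sigma_\star=1$. This proves (5). The second part of (4) gives $\|H\|_\nu\le C\|H\|$, and hence (6). □

Next we show that $Q$ has few small eigenvalues. This is a bound of Cwikel–Lieb–Rozenblum type. For $\beta=2$, such bounds are known to follow from Sobolev inequalities [Frank et al., 2009]. Our proof uses the localization by directions of Lee et al. [2014].

**Lemma 9.** *For each $\Lambda>0$ there is a number $N(\Lambda)$, otherwise depending only on $\beta,q,p$, with the following property. For any moderate pair, a $\nu$-orthonormal family of functions with $Q(f)\le\Lambda$ has at most $N(\Lambda)$ members.*

*Proof.* Put $\theta=2/\beta-2/q>0$. We first show that among any $j\ge2p+2$ functions with disjoint supports, one satisfies
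$$Q(g)\ge c\,j^\theta\|g\|_\nu^2.\tag{7}$$
An edge meets at most two supports. For at least half of the functions, both restricted sums in (4) are therefore at most $C/j$. By Lemma 1, one of these has $\|g\|^2\le C\sigma(g)^{2/\beta}$. Combining this with both parts of (4) proves (7).

Let $f_1,\dots,f_N$ be a family as in the statement, and put $F=(f_1,\dots,f_N)$. On the vertices where $F\ne0$ define
$$\bar F=F/|F|,\qquad\rho(u,v)=|\bar F(u)-\bar F(v)|,\qquad m_v=\nu_v|F(v)|^2.$$
The measure $m$ has total mass $N$. Orthonormality gives $\sum_u\nu_u\langle F(u),\bar F(v)\rangle^2=1$. Unit vectors at distance less than one have inner product above $1/2$, so $m(B(v,1))\le4$.

Apply Lemma 2 at each $v$ with $m_v>0$, taking $r=1$ and $D=3+3/\theta$. Since $\sum_i4^{-i}<2$, some radius $R$ is selected on a set $U$ with $m(U)\ge RN/2$. Choose a maximal subset of $U$ with mutual distances at least $R$. For $v$ in this subset put
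$$g_v=|F|\,\big(R/2-\rho(v,\cdot)\big)_+,$$
with $g_v=0$ where $F=0$. These functions have disjoint supports. Each is the composition of $F$ with the 3-Lipschitz map $z\mapsto\big(R|z|/2-\big|z-|z|\bar F(v)\big|\big)_+$. Hence
$$\sum_vQ(g_v)\le18\,Q(F)\le18N\Lambda .$$

Lemma 2 gives
$$0<cR^2\,m(B(v,R))\le\|g_v\|_\nu^2\le R^D .$$
The balls $B(v,R)$ cover $U$, so $\sum\|g_v\|_\nu^2\ge c_1R^3N$ for a constant $c_1$. The functions with $Q(g_v)/\|g_v\|_\nu^2>36\Lambda/(c_1R^3)$ contribute at most $c_1R^3N/2$ to this sum. The number $j$ of the others thus satisfies
$$j\ge\tfrac12c_1R^{3-D}N=\tfrac12c_1R^{-3/\theta}N .$$
If $j<2p+2$, this bounds $N$. Otherwise (7) gives $cj^\theta\le36\Lambda/(c_1R^3)$. The powers of $R$ cancel, and $N^\theta\le C\Lambda$. □

Put $A=\sqrt{2C_1}\ge2$. A set is *$s$-separated* if its mutual distances are at least $s$.

**Theorem 10.** *Let $1<\beta\le2\le q$ and $\beta<q$, with $q=2$ or $p=1$, and let the graph be connected. For $0<r\le1$, an $Ar$-separated subset of $\mathcal M(r)$ has at most $(L/r)^C$ elements.*

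*Proof.* We begin with a local count. Suppose $X_1,\dots,X_k\in\mathcal M(r)$ have mutual distances between $Ar$ and $4Ar$. Put $H_i=X_i-X_1$. By (6), $\sigma(H_i)^{1/\beta}\le Cr$. Take
$$b_v=|X_1(v)|+\sum_i|H_i(v)|,$$
and take $a_e$ slightly above $|\nabla_eX_1|+\sum_i|\nabla_eH_i|$. This pair dominates every $X_i$. By the triangle inequality it is moderate provided $kr\le c_2$, for a constant $c_2\leq1$.

Assume that $kr\le c_2$. By (4) and (5), the matrices $H_i/r$ have $Q$-value and $\nu$-norm at most $C$. By (5) and the choice of $A$, their mutual $\nu$-distances are at least one.

Regard $Q$ as a quadratic form on $L^2(\nu)$, by minimizing over the values at vertices with $\nu_v=0$. Project all columns onto the span of the eigenfunctions with eigenvalue at most $\Lambda$. For a large constant $\Lambda$, each $H_i/r$ moves by at most $\sqrt{C/\Lambda}\le1/4$. By Lemma 9 we obtain $k$ points that are $1/2$-separated, in a ball of radius $C$ and dimension at most $pN(\Lambda)$. Therefore $k\le k_0$, where the constant $k_0$ depends on neither $k$ nor $r$.

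Put $r_0=c_2/(k_0+1)$. For $r\le r_0$ there cannot be $k_0+1$ such matrices.

Let $P(r)$ be the largest size of an $Ar$-separated subset of $\mathcal M(r)$, and let $r\le r_0$. Inside such a set choose a maximal $2Ar$-separated subset. It lies in $\mathcal M(2r)$, so it has at most $P(2r)$ elements. The balls of radius $2Ar$ around these elements cover the original set, and each contains at most $k_0$ of its points. Thus
$$P(r)\le k_0\,P(2r)\qquad(r\le r_0).$$

For $r_0<r\le1$ we use Theorem 5 with $\zeta=r_0/(4p)$. If $X\in\mathcal M(r)$, the columns of $X/2$ lie in $\mathcal B$. Two matrices with the same approximating columns are at most $r_0$ apart. So $P(r)\le|\mathcal N_\zeta|^p\le L^C$. Iterating the recursion at most $\log_2(1/r)$ times completes the proof. □

## 6. The Fully Polynomial Scheme

We compute a single net of constant accuracy and reuse it at every scale. Theorem 10 keeps the number of candidates under control. The role of Lemma 9 resembles that of a bounded number of negative eigenvalues in quadratic programming [Vavasis, 1992].

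**Theorem 11.** *Problem $\mathcal P$ has a deterministic FPTAS, on all weighted graphs, in each of the following cases. The exponents are fixed rationals.*

1. *$q=2$, $1<\beta<2$, and any fixed dimension $p$.*
2. *$p=1$, $1<\beta\le2\le q<\infty$, and $\beta<q$.*

*Proof.* For $r=1,\frac12,\frac14,\dots$ we construct an $Ar$-separated list $\mathcal L_r\subset\mathcal M(r)$ that has a member within $2Ar$ of $X_\star$. To start, put $\mathcal L_2=\{0\}$.

There is a constant $K\ge1$ such that, at each stage, some $X\in\mathcal L_{2r}$ has all columns of $(X_\star-X)/(Kr)$ in $\mathcal B$. For $r=1$ take $X=0$. For $r\le1/2$ take the member within $4Ar$ of $X_\star$, and apply (6) in $\mathcal M(2r)$.

Form all matrices
$$Z=X+Kr\,(z_1,\dots,z_p),\qquad X\in\mathcal L_{2r},\quad z_i\in\mathcal N_\zeta .$$
One of them is within $\delta=pK\zeta r$ of $X_\star$. Apply Lemma 6 to each, with this $\delta$. If $\zeta$ is a sufficiently small constant, independent of $r$, then one output $Y$ satisfies
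$$\|Y-X_\star\|\le r,\qquad\sigma(Y)\le1+r^2/3 .$$

Retain the outputs whose loss is at most $1+r^2/3$ times the smallest loss among the outputs. They include $Y$, because every output is feasible. They all lie in $\mathcal M(r)$, because $(1+r^2/3)^2\le1+r^2$. Let $\mathcal L_r$ be a maximal $Ar$-separated subset of them. It has a member within $Ar+r\le2Ar$ of $X_\star$, as required.

Stop as soon as $r^2\le\varepsilon$, and return any member of $\mathcal L_r$. There are $O(1+\log(1/\varepsilon))$ stages. By Theorems 5 and 10, each makes at most $(L/\varepsilon)^C$ calls to Lemma 6. No step uses the value of $\sigma_\star$. □

## 7. The Remaining Exponents

Lemma 8 used $\beta>1$, $\beta\le2$ and $q\ge2$. When one of these fails, many light vertices can each choose between two positions. We use such choices to encode Minimum Bisection, which is NP-hard [Garey et al., 1976].

Let $\Gamma$ be a simple graph on $\{1,\dots,k\}$, with $k$ even and large. Let $b$ be the least number of edges cut by a split into equal halves. Give each vertex of $\Gamma$ mass $m=k^{-N}$, where $N$ is a large integer depending only on $\beta,q$. Two further vertices $v_+,v_-$ carry the remaining mass.

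### 7.1. The Weber loss

In the *indicator case* of WCA, the table $W$ records the categories of $n$ objects on a number of categorical variables.

**Theorem 12.** *Let $\beta=1$. Unless P = NP, there is no FPTAS for $p=1$ and any fixed rational $q>1$. Under the same assumption there is none for WCA in any fixed dimension, even in the indicator case.*

*Proof.* Let $p=1$. The centered indicator of a set of mass $s$ has norm
$$\Phi(s)=\big(s(1-s)^q+(1-s)s^q\big)^{1/q}.$$
For a feasible $f$ with level sets $S_\tau=\{f>\tau\}$, we have $\sigma(f)=\int\sigma(\mathbf 1_{S_\tau})\,d\tau$ and $1\le\int\Phi(\mu(S_\tau))\,d\tau$. Some level set is therefore at least as good as $f$, and the problem is to minimize $\sigma(\mathbf 1_S)/\Phi(\mu(S))$. For $q=2$ this is the two-point reduction of de Leeuw and Michailidis [2003].

Let $s_0\in(0,1)$ maximize $\Phi$. It is a fixed algebraic number. By analyticity, $\Phi(s)\le\Phi(s_0)-c|s-s_0|^j$ near $s_0$, for some integer $j\geq2$. Put $\omega=m^{j+1}$, and choose a rational $s_1$ within $\omega$ of $s_0$. Give $v_+$ mass $s_1-km/2$, and $v_-$ the rest. Join each vertex of $\Gamma$ to both $v_+$ and $v_-$ with weight one, and give the edges of $\Gamma$ weight $\omega$.

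A split that does not separate $v_+$ from $v_-$ has ratio at least $(km)^{-1/q}$, which is far from optimal. The set $\{v_+\}\cup T$, with $T\subset\{1,\dots,k\}$, has ratio
$$\frac{k+\omega\,\mathrm{cut}_\Gamma(T)}{\Phi\big(s_1+(|T|-k/2)m\big)} .$$
If $|T|\ne k/2$, the denominator is at most $\Phi(s_1)-cm^j$. This outweighs any saving in the numerator. Hence $\sigma_\star=(k+\omega b)/\Phi(s_1)$, and relative error $\omega/(4k)$ determines $b$.

For WCA take $q=2$, $s_1=1/2$ and $n=1/m$. Replace each of $v_\pm$ by a path on $(n-k)/2$ vertices of mass $m$, with edge weights $2k$, and attach the old edges to one end. Cutting a path is never optimal, so the optimum is unchanged, and all masses are now equal.

Multiply the weights by $1/\omega$. They become polynomially bounded integers. For each unit of weight on an edge $uv$, introduce a variable with one category $\{u,v\}$ and otherwise singleton categories. After minimizing over its category points, this variable contributes exactly $|x_u-x_v|$.

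Finally, add $p-1$ objects that are singletons on every variable. The graph then has $p$ components. Every feasible $X$ has a combination $X\alpha$, with $|\alpha|=1$, that sums to zero on each of them. It is feasible for the original one-dimensional WCA problem and has loss at most $\sigma(X)$. Conversely, a one-dimensional solution can be completed by $p-1$ columns that are constant on components. The two optimal values are equal. □

### 7.2. The cases $q<2$ and $\beta>2$

Let $p=1$. We write $O^*(x)$ for a quantity bounded by $k^C|x|$, with $C$ independent of $N$. We first build a graph that does not involve the edges of $\Gamma$.

**Lemma 13.** *Suppose $1<\beta<q<2$ or $2<\beta<q$. We can construct in polynomial time a weighted graph on $\{v_+,v_-,1,\dots,k\}$, invariant under permutations of $1,\dots,k$, whose optimum $\sigma_0$ lies in $[1,Ck]$ and which has the following property.*

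*There are $\chi,\Delta\in[m^C,1]$ such that each feasible $f$ of loss at most $(1+\chi m^2)\sigma_0$ determines a bisection of $\{1,\dots,k\}$. The ratio $|f_i-f_j|/\Delta$ is $1+O^*(m)$ if $i,j$ are separated, and $O^*(m)$ otherwise.*

*Proof.* Let $R(f)=\sigma(f)/\|f-\bar f\|^\beta$, where $\bar f$ is the mean. This ratio is invariant under affine changes of $f$. In each case we specify a reference function $f^0$ and coordinates $t_1,\dots,t_k$. We show that $R(f)\le(1+\chi)R(f^0)$ forces $t_i=O^*(1)$, and that for all such bounded $t$,
$$\log\frac{R(f)}{R(f^0)}=\chi\Big[\sum_iU(t_i)+\gamma m\Big(\sum_it_i\Big)^2+O^*(m^2)\Big].\tag{8}$$

*Case $1<\beta<q<2$.* Give $v_+$ and $v_-$ equal mass, and join each $i$ to both with weight one. Put
$$f^0=(1,-1,0,\dots,0),\qquad\tau=m^{1/(2-q)}\le m,\qquad\chi=\tau^2=m\tau^q .$$

A feasible $f$ with $R(f)\le(1+\chi)R(f^0)$ has all its values $O^*(1)$. Its values at $v_\pm$ are thus $\pm1+O^*(m)$, up to a common sign. An affine change with slope $\pm(1+O^*(m))$ brings it to the form $(1,-1,h_1,\dots,h_k)$, with $y=\max|h_i|=O^*(1)$. Now $\bar f=m\sum h_i$, and
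$$\sigma(f)=2k+\sum_iu(h_i),\qquad u(h)=|1-h|^\beta+|1+h|^\beta-2,$$
$$\|f-\bar f\|^q=1-km+O(\bar f^{\,2})+m\sum_i|h_i-\bar f|^q .$$
We have $u(h)\ge c\min(h^2,|h|)$, and $u(h)=\beta(\beta-1)h^2+O(h^4)$ near zero. The bound on $R(f)$ gives $y^2=O^*(\tau^2+m^2y^2+my^q)$, and so $y=O^*(\tau)$.

Put $t_i=(h_i-\bar f)/\tau$. Then $\bar f=m\tau\sum t_i/(1-km)$, and
$$\sum h_i^2=\tau^2\Big[\sum t_i^2+2m\Big(\sum t_i\Big)^2+O^*(m^2)\Big].$$
Taking logarithms gives (8), with
$$U(t)=\frac{\beta(\beta-1)}{2k}\,t^2-\frac{\beta}{q(1-km)}\,|t|^q,\qquad\gamma=\frac{\beta(\beta-1)}k .$$

*Case $2<\beta<q$.* Give $v_+$ mass $1/2-km$ and $v_-$ mass $1/2$. Join them with weight $1-2km$. Join each $i$ to $v_-$ with weight $2m$, and to $v_+$ with weight $\Omega=m^{-\lceil3\beta\rceil}$. Put
$$f^0=(1,-1,1,\dots,1),\qquad\tau=(m/\Omega)^{1/(\beta-2)}\le m^3,\qquad\chi=m\tau^2=\Omega\tau^\beta .$$
Here $R(f^0)=2^\beta$.

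A feasible $f$ with $R(f)\le(1+\chi)R(f^0)$ has $|f_i-f(v_+)|=O(m^3)$. An affine change as before brings it to the form $(1,-1,1+h_1,\dots,1+h_k)$, with
$$y=\max|h_i|=O(m^3),\qquad P=2^{-\beta}\Omega\sum|h_i|^\beta=O(1).$$
Write $S=\sum h_i$, so that $\bar f=mS$. Taylor expansion gives
$$2^{-\beta}\sigma(f)=P+E,\qquad E=1+\beta mS+\tfrac14\beta(\beta-1)\,m\sum h_i^2+O^*(y^3),$$
$$\|f-\bar f\|^q=1+qmS+\tfrac12q(q-1)\Big(m\sum h_i^2-m^2S^2\Big)+O^*(y^3).$$
The linear terms cancel in the ratio. With $B=\beta(2q-\beta-1)/4>0$,
$$\log\frac{R(f)}{R(f^0)}=\log\Big(1+\frac PE\Big)-Bm\sum h_i^2+2Bm^2S^2+O^*(y^3).$$
The first term is at least $cP$. The bound on $R(f)$ therefore gives $\Omega y^\beta=O^*(my^2+\chi)$, and so $y=O^*(\tau)$. Put $t_i=h_i/\tau$. Since $\tau^3\le\chi m^2$, we obtain (8) with
$$U(t)=2^{-\beta}|t|^\beta-Bt^2,\qquad\gamma=2B .$$

*Conclusion in both cases.* The function $U$ has exactly two minimizers $\pm t_0$, and
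$$U(t)-U(t_0)\ge k^{-C}(|t|-t_0)^2,\qquad k^{-C}\le t_0,\gamma\le k^C .$$
Compare an $f$ of loss at most $(1+\chi m^2)\sigma_0$ with the function that has half of its coordinates equal to $t_0$ and half equal to $-t_0$. By (8),
$$\sum_i\big(U(t_i)-U(t_0)\big)+\gamma m\Big(\sum_it_i\Big)^2=O^*(m^2).$$
Hence $|t_i|=t_0+O^*(m)$ and $\sum t_i=O^*(\sqrt m)$. For large $N$, exactly half of the $t_i$ are positive. Take $\Delta=2t_0\tau$. Finally, (8) gives $\sigma_0=(1+O^*(\chi))R(f^0)$, which lies in $[1,Ck]$. □

**Theorem 14.** *Let $p=1$, and fix rationals with $1<\beta<q<2$ or $2<\beta<q$. Unless P = NP, problem $\mathcal P$ has no FPTAS.*

*Proof.* Add the edges of $\Gamma$, with weight $\omega$, to the graph of Lemma 13. Choose $\omega$ and $\varepsilon$ to be fixed integer powers of $m$ such that
$$\omega\le\chi m^2/k^2,\qquad\varepsilon\le\omega\Delta^\beta/(8\sigma_0).$$
For a function as in Lemma 13 whose bisection cuts $b'$ edges, the new edges contribute $\omega\Delta^\beta(b'+O^*(m))$. For large $N$ the error term is at most $1/4$ in absolute value.

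By symmetry, a minimizer for the old graph can be permuted so that its bisection is optimal for $\Gamma$. Thus $\sigma_\star\le\sigma_0+\omega\Delta^\beta(b+1/4)$. A solution $f$ of relative error $\varepsilon$ has loss at most
$$\sigma_0+\omega\Delta^\beta(b+1/2)\le(1+\chi m^2)\sigma_0 .$$
Lemma 13 applies to $f$. Its loss on the old edges is at least $\sigma_0$, so its bisection has $b'\le b+3/4$ and is optimal. We read the bisection off by sorting the $f_i$. Since $1/\varepsilon$ is polynomial in $k$, an FPTAS would solve Minimum Bisection in polynomial time. □

## 8. Discussion and Concluding Remarks

Lowering the exponent in CA destroys the eigenvalue problem, but the global minimum remains computable to inverse polynomial accuracy. In fixed dimension this holds for every rational exponent strictly between one and two. Unless P = NP, it fails at the Weber loss. Thus the exponent that gives a two-point solution on the line is the only one in $[1,2]$ without a fully polynomial scheme.

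The two parts of the argument use different properties of the exponents. The inequality $\beta<q$ makes widely dispersed functions expensive, and this gives the polynomial net. The conditions $1<\beta\le2\le q$ let the convexity of the loss dominate the curvature of the constraint in all but boundedly many directions. Section 7 shows that, for Sobolev constants, none of these latter conditions can be dropped.

The degrees of our polynomials depend on $\beta,q,p$ and are large, so the algorithms are not practical as they stand. We have not treated $q\le\beta$, or dimensions that grow with the data. We also do not know whether the dependence on $1/\varepsilon$ in Theorem 11 can be reduced to a polynomial in $\log(1/\varepsilon)$.
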